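# The price of an unknown design in Lipschitz binary regression with KL loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary regression with logarithmic loss against the Lipschitz functions from a metric space to $[0,1]$, and ask what it is worth to see all $n$ unlabeled points before predicting their labels one by one. On the offline side, we determine the minimax regret of every design, in every metric space, up to a universal constant: it is a facility location cost plus the value of a ball packing. On the online side, we give a forecaster that sees the points one at a time and stays within a factor $O(\sqrt{\ln\ln n})$ of this value on every design. We also show that the factor is optimal, already on the unit interval.

## 1 Introduction

The logarithmic loss is unbounded, so a regressor has to keep its predictions away from $0$ and $1$. For Lipschitz hypotheses on a metric space, Avital et al. (2020) do this by truncating at one level, tuned to the sample size and the doubling dimension. The caution that a point calls for is local, however: an isolated point needs a great deal, and a point with many close neighbors needs very little. A learner who holds the whole unlabeled sample can tell which is which. A learner who receives the points one at a time cannot, because the neighbors may be yet to come.

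Worst-case rates do not register this difference: on $[0,1]^d$, both learners have regret of order $n^{d/(d+1)}$. We therefore compare them on each design separately.

**Problem setting.** Let $(\mathcal X,\rho)$ be a metric space and $\mathcal H_L$ the class of $L$-Lipschitz maps $\mathcal X\to[0,1]$. A *design* is a sequence $x\in\mathcal X^n$, with repetitions allowed. In round $t$, a forecaster announces $p_t\in[0,1]$, sees $y_t\in\{0,1\}$, and pays $\ell(y_t,p_t)=-y_t\ln p_t-(1-y_t)\ln(1-p_t)$. Its regret on $x$ is
$$\mathrm{Reg}(p,x)=\max_{y\in\{0,1\}^n}\Big[\sum_t\ell(y_t,p_t)-\inf_{h\in\mathcal H_L}\sum_t\ell(y_t,h(x_t))\Big].$$
An *offline* forecaster may base $p_t$ on all of $x$ and on $y_1,\dots,y_{t-1}$. We write $V(x)$ for the least regret it can achieve. An *online* forecaster may use only $x_1,\dots,x_t$ and $y_1,\dots,y_{t-1}$. The *price of an unknown design* is
$$\inf_{p\text{ online}}\ \sup_{x\in\mathcal X^n}\ \frac{\mathrm{Reg}(p,x)}{V(x)}.$$

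Replacing $\rho$ by $\min\{L\rho,1\}$, we assume that $L=1$ and $\rho\le1$. The *radius* $r_i\in(0,1]$ of index $i$ is the solution of
$$\sum_{j=1}^n\big(r_i-\rho(x_i,x_j)\big)_+=1 .$$
A *packing* is a set $I\subseteq[n]$ with numbers $s_i\in[r_i,1]$ such that $s_i+s_j\le\rho(x_i,x_j)$ for distinct $i,j\in I$. Put
$$\Phi(x)=\sum_{i=1}^n r_i,\qquad \Pi(x)=\max_{\text{packings}}\ \sum_{i\in I}\ln\frac{s_i}{r_i}.$$

**Our contributions.** All constants below are universal, and no doubling assumption is made. We give

- a formula for the offline regret of every design, $V(x)=\Theta(\Phi(x)+\Pi(x))$ (Theorems 5.1 and 6.1);
- an online forecaster (Algorithm 1), told neither $n$ nor a truncation level, with regret $O(V(x)\sqrt{\ln\ln n})$ on every design (Theorem 4.1);
- a matching lower bound (Theorem 5.2), so that on $[0,1]$ the price of an unknown design is $\Theta(\sqrt{\ln\ln n})$.

Both terms of the formula are needed. For $n$ copies of one point, $\Phi=1$ and $\Pi=\ln n$. For $n$ points at mutual distance $1$, $\Phi=n$ and $\Pi=0$.

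## 2 Related Work

Bilodeau et al. (2020) proved that the worst-case regret of the Lipschitz class on $[0,1]^d$ is $\Theta(n^{d/(d+1)})$. Wu et al. (2022) obtained entropy bounds from Bayesian mixtures of smoothed predictions $(w+\theta)/(1+2\theta)$. We use the same smoothing, with a local and random $\theta$. Jia et al. (2025) bound the regret of general classes by square-root entropy, up to powers of $\ln n$, a slack much larger than the effect studied here. Liu et al. (2024) express the worst-case online regret as a Shtarkov sum over a tree of contexts, and our online lower bound uses the easy direction of their identity.

For a fixed design, Shtarkov (1987) expresses $V(x)$ as a sum over all labelings. Jacquet et al. (2021) evaluate this sum for logistic models. The closest precedent for our formula is Mourtada (2023), who characterizes the Gaussian analogue geometrically, up to universal constants. Qian et al. (2024) show that knowing the design helps for unbounded linear classes. Raman et al. (2025) observe that it gives essentially no better worst-case rate for Lipschitz classes with Lipschitz losses. We know of no earlier design-by-design comparison for the present problem.

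The radii $r_i$, and the greedy selection in Appendix A.1, are due to Mettu and Plaxton (2003). Bădoiu et al. (2005) showed that $\Phi$ is within a constant factor of the facility location cost $\min_F\{|F|+\sum_i\rho(x_i,F)\}$. Online facility location has the much larger competitive ratio $\Theta(\ln n/\ln\ln n)$ (Meyerson, 2001; Fotakis, 2008). Our tree of cells is a relative of the online covers of Hazan and Megiddo (2007) and Slivkins (2014). Long-path decompositions (Bender and Farach-Colton, 2004) and two-part codes on a square-root grid (Grünwald, 2007) are standard.

## 3 Technical Background

We identify an index $t$ with the point $x_t$ when measuring distances, and count repeated points with multiplicity. "Within $s$" means at distance at most $s$. We write $\ln_+a=\max\{\ln a,0\}$, and make no attempt to optimize constants.

**Tents and radii.** The *tent* $\phi_{c,s}=(s-\rho(c,\cdot))_+$ is $1$-Lipschitz. Its *mass* is $M(c,s)=\sum_j\phi_{c,s}(x_j)$, so $M(x_i,r_i)=1$.

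**Lemma 3.1.**

*(a) The open ball of radius $r_i$ about $x_i$ contains at least $1/r_i$ indices. Hence $r_i\ge1/n$ and $\Phi\ge1$.*

*(b) $M(x_i,s)\ge s/r_i$ for $s\ge r_i$.*

*(c) Every packing has at most $\Phi$ members.*

**Proof:** Each term of $M(x_i,r_i)$ is at most $r_i$, which gives (a). The function $M(x_i,\cdot)$ is convex and vanishes at $0$, which gives (b). Since $M(x_i,r_j+\rho(x_i,x_j))\ge M(x_j,r_j)=1$, we have $r_j\ge r_i-\rho(x_i,x_j)$. So the radii of the indices in the ball of (a) sum to at least $M(x_i,r_i)=1$. For the members of a packing these balls are disjoint, which gives (c). ∎

**Shtarkov sums.** Given $y$, let $q_t(w)=w$ if $y_t=1$ and $q_t(w)=1-w$ otherwise. Put $P_h(y\mid x)=\prod_tq_t(h(x_t))$. An offline forecaster is a distribution on $\{0,1\}^n$, and therefore (Shtarkov, 1987)
$$V(x)=\ln\sum_{y}\sup_hP_h(y\mid x).\tag{1}$$
By (1), deleting points cannot increase $V$, and $V$ is subadditive under concatenation. Grouping the labelings by their number of ones shows that $n$ copies of a point have $V\le\ln(n+1)$.

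**Lemma 3.2.** *For $x,x'\in\mathcal X^n$, we have $V(x)\le V(x')+2\sum_t\rho(x_t,x_t')$.*

**Proof:** With $e_t=\rho(x_t,x_t')$,
$$P_h(y\mid x)\le\prod_t\big(q_t(h(x'_t))+e_t\big)=\sum_{E\subseteq[n]}\ \prod_{t\in E}e_t\prod_{t\notin E}q_t(h(x_t')).$$
Take the supremum over $h$ in each term and sum over $y$. The term $E$ contributes at most $e^{V(x')}\prod_{t\in E}2e_t$, so $e^{V(x)}\le e^{V(x')}\prod_t(1+2e_t)$. ∎

## 4 Forecasting Algorithm

This section constructs a forecaster with the following guarantee.

**Theorem 4.1.** *In every metric space, on every design of length $n\ge3$, Algorithm 1 has regret*
$$O\Big(\Phi+\Pi+\sqrt{\Phi\,\Pi\,\ln\ln n}\Big)=O\Big(V(x)\sqrt{\ln\ln n}\Big).$$

The first bound is proved in Section 6.3. The second follows from it and Theorem 5.1.

### 4.1 The tree of cells

The *level* of index $t$ is the least $k\ge0$ such that fewer than $2^k$ earlier indices of level $k$ lie within $2^{-k}$ of $x_t$. Only $t=1$ has level $0$. The definition has two consequences.

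- **(F1)** A set of level-$k$ indices of diameter at most $2^{-k}$ has at most $2^k$ elements.
- **(F2)** If $t$ has level greater than $k$, then at least $2^k$ earlier indices of level $k$ lie within $2^{-k}$ of it. Hence an index of level $k$ has $r_t\le4\cdot2^{-k}$ and $2^k\le2n$.

We partition the indices into *cells* as they arrive. A cell $b$ of level $k$ has *scale* $s_b=2^{-k}$, and its first index is its *leader*. The root cell is $\{1\}$.

An index $t$ of level $k\ge1$ joins the oldest level-$k$ cell whose leader is within $8\cdot2^{-k}$ of it. If there is none, it founds a new cell $b$. The *witnesses* $W_b$ are then the first $2^{k-1}$ indices of level $k-1$ within $2s_b$ of $x_t$. The *parent* of $b$ is the cell containing its earliest witness. The root has no witnesses. We count each cell among its own ancestors and descendants.

Leaders of scale $s$ are more than $8s$ apart. The triangle inequality now gives two more facts.

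- **(F3)** Witnesses of distinct cells of scale $s$ are more than $4s$ apart. Each index is a witness of at most one cell.
- **(F4)** The leader of a child of $b$ is within $9s_b$ of the leader of $b$. The leader of any descendant is within $18s_b$ of it.

For $t\in b$ with $t>1$, let $g_t$ be the average distance from $x_t$ to the witnesses of $b$. Put $g_1=1$.

### 4.2 The mixture

Let $\psi(w)=\sqrt w$ for $w\le\frac12$ and $\psi(w)=\sqrt2-\sqrt{1-w}$ for $w\ge\frac12$. The grid $\mathcal G_k$ consists of $\frac12$ and of all $w\in[0,1]$ with $\min\{w,1-w\}=j^22^{-k}$ for an integer $j$. Consecutive points of $\psi(\mathcal G_k)$ are at most $2^{-k/2}$ apart.

For $a\in[0,1]$, define a probability distribution on $\mathcal G_k$ by
$$\kappa_k(w\mid a)\ \propto\ \Big(1+2^{k/2}\min_{a'\in\{0,1,a\}}|\psi(w)-\psi(a')|\Big)^{-2}.\tag{2}$$
The set $\psi(\mathcal G_k)$ consists of one point and two arithmetic progressions of step $2^{-k/2}$. The right-hand side of (2) therefore sums to $O(1)$.

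> **Algorithm 1: Mixture of local truncations.** Consider the following random process.
>
> 1. Draw $\alpha\in\{\frac12,\frac14,\dots\}$, each value having probability $\alpha$.
> 2. When a cell $b$ of level $k$ is founded, let $a$ be the value of its parent ($a=0$ for the root). With probability $1-\alpha$, give $b$ the value $w_b=a$. Otherwise draw $j\ge0$ with probability $\alpha(1-\alpha)^j$, and then $w_b\sim\kappa_{k+j}(\cdot\mid a)$.
> 3. Independently, draw a mark $\xi_b\sim\mathrm{Bernoulli}(\alpha)$ for the new cell.
> 4. For $t\in b$, put $\theta_t=g_t+20s_b\xi_b$, and draw $y_t\sim\mathrm{Bernoulli}\big(\frac{w_b+\theta_t}{1+2\theta_t}\big)$.
>
> In round $t$, predict the conditional probability that $y_t=1$ given the observed $y_1,\dots,y_{t-1}$.

The law of $y_1,\dots,y_t$ has full support and depends only on $x_1,\dots,x_t$, so this defines an online forecaster. Its total loss is minus the logarithm of the probability that the process generates $y$.

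### 4.3 Geometry of the tree

The following notions refer to the final tree and are used only in the analysis. Link each non-leaf cell to one child that leads to a deepest descendant. This splits the tree into *paths*, each ending in a leaf. Let $B$ be the number of cells and $K$ the number of paths. For a path $\pi$, let $\tau_\pi$ be the scale of its top cell, $\sigma_\pi$ the scale of its leaf, and $z_\pi$ the leader of its leaf. Write $\pi(b)$ for the path containing $b$.

A cell $b$ is *crowded* if another cell of the same level has its leader within $40s_b$ of the leader of $b$. The next lemma, proved in Appendix A.1, takes the place of a doubling assumption.

**Lemma 4.1.** *Each of the following is $O(\Phi)$:*

*(a) the number of crowded cells;*

*(b) the number $K$ of paths;*

*(c) $\sum_b(s_b|b|-18)_+$;*

*(d) $\sum_b\sum_{t\in b\cup W_b}\rho(x_t,z_{\pi(b)})$.*

Let $\Delta_\pi$ be the scale of the highest uncrowded cell of $\pi$, or $\sigma_\pi$ if there is none. By (a),
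$$\sum_\pi\log_2(\tau_\pi/\Delta_\pi)=O(\Phi).\tag{3}$$

**Lemma 4.2.** *Two distinct paths, each with $\Delta>\sigma$, can be named $\pi,\pi'$ so that $\sigma_\pi\le\sigma_{\pi'}$ and $\rho(z_\pi,z_{\pi'})>4\Delta_{\pi'}$.*

**Proof:** Let $b,b'$ be the highest uncrowded cells of $\pi,\pi'$. We first choose the names so that $\sigma_\pi\le\sigma_{\pi'}$ and the leaf of $\pi$ does not descend from $b'$.

If $\sigma_\pi<\sigma_{\pi'}$ this is automatic, since the leaf of $\pi'$ is a deepest descendant of $b'$. If the scales are equal and both namings fail, then $b$ and $b'$ are ancestors of both leaves. The lower of the two would lie on both paths, which is impossible.

The leaf of $\pi$ thus has an ancestor $b''\ne b'$ at the level of $b'$. The leaders of $b'$ and $b''$ are more than $40\Delta_{\pi'}$ apart. By (F4), $\rho(z_\pi,z_{\pi'})>(40-36)\Delta_{\pi'}$. ∎

The iterated logarithm enters through the next estimate.

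**Lemma 4.3.** *For $n\ge3$, we have $B=O(\Phi+\Pi\ln\ln n)$.*

**Proof:** Put $u_\pi=\log_2(\Delta_\pi/\sigma_\pi)\le\log_2(2n)$. By (3) and Lemma 4.1(b), $B=O(\Phi)+\sum_\pi u_\pi$.

Fix an integer $u\ge3$, and assign the number $2^u\sigma_\pi$ to each $z_\pi$ with $u_\pi\ge u$. The radius of $z_\pi$ is at most $4\sigma_\pi$, by (F2). For a pair named as in Lemma 4.2,
$$2^u\sigma_\pi+2^u\sigma_{\pi'}\le2\Delta_{\pi'}\le\rho(z_\pi,z_{\pi'}).$$
This is therefore a packing, and at most $\Pi/((u-2)\ln2)$ paths have $u_\pi\ge u$. Summing over $u$ gives $\sum_\pi u_\pi\le2K+O(\Pi\ln\ln n)$. ∎

## 5 Lower bound

Both bounds in this section use hypotheses built from tents.

### 5.1 The offline case

**Theorem 5.1.** *Every design satisfies $V(x)\ge(\Phi+\Pi)/11$.*

**Proof:** Combine Claims 5.1 and 5.2 below. ∎

**Claim 5.1.** $V\ge\Phi/5$.

**Proof:** For $A\subseteq[n]$, let $h_A=\frac12\max_{i\in A}\phi_{x_i,r_i}$, with $h_\emptyset=0$. Then $h_A\le\frac12$ and $\sum_jh_A(x_j)\le|A|/2$. Since $1-a\ge4^{-a}$ on $[0,\frac12]$, the indicator of $A$ has likelihood at least $2^{-|A|}\prod_{i\in A}(r_i/2)$ under $h_A$. Summing over $A$ gives $e^V\ge\prod_i(1+r_i/4)\ge e^{\Phi/5}$. ∎

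**Claim 5.2.** $V\ge\Pi/6$.

**Proof:** The tents $\phi_{x_i,s_i}$ of a packing are positive on disjoint sets. Restrict (1) to the hypotheses $\max_i\lambda_i\phi_{x_i,s_i}$ with $\lambda_i\in[0,1]$. This gives $e^V\ge\prod_iS_i$, where $S_i$ is the Shtarkov sum of the family $\lambda\phi_{x_i,s_i}$ on the indices where that tent is positive. By Lemma 3.1(b), it suffices to show that $S_i\ge M^{1/6}$, where $M=M(x_i,s_i)\ge1$.

Under $\lambda\phi_{x_i,s_i}$, the number $Z$ of ones has mean $\lambda M$ and variance at most $\lambda M$. We bound $S_i$ from below by adding the probabilities of disjoint events, each under its own $\lambda$. The event $Z=0$ has probability $1$ at $\lambda=0$.

If $M<4$, adding the event $Z\ge1$ at $\lambda=1$ gives $S_i\ge2-e^{-1}>4^{1/6}$.

Otherwise let $J=\lfloor\sqrt M/2\rfloor\ge1$. The events $|Z-4j^2|<4j$, for $1\le j\le J$, are disjoint and exclude $Z=0$. By Chebyshev's inequality, the $j$-th has probability at least $\frac34$ at $\lambda=4j^2/M$. Hence $S_i^3\ge(1+3J/4)^3\ge2(J+1)\ge\sqrt M$. ∎

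### 5.2 The online case

**Theorem 5.2.** *Let $\mathcal X=[0,1]$ and $L=1$. For all large $n$ and every online forecaster $p$, even one that knows $n$, there is a design $x\in\mathcal X^n$ with*
$$V(x)=O(\ln n)\qquad\text{and}\qquad\mathrm{Reg}(p,x)=\Omega\big(\ln n\,\sqrt{\ln\ln n}\big).$$

The adversary repeats a point until it receives the label $1$, and then steps slightly aside. In hindsight, a small tent explains each $1$, while the steps are too short to change the order of $V$.

**Parameters.** Put
$$m=\Big\lfloor\sqrt{\tfrac12\log_2\log_2n}\Big\rfloor,\qquad J=m^2,\qquad\varepsilon=4/m,$$
and let $D$ be the largest multiple of $m2^J$ not exceeding $\log_2n$. For large $n$ we have $m\ge16$, $D\ge\frac12\log_2n$ and $D2^{-J}\ge J$. For $0\le j\le J$, let $k_j=D(1-2^{-j})$ and $\lambda_j=2^{-k_j}$.

**The design.** Process the nodes of a complete binary tree with depths $0,\dots,J-1$ in breadth-first order. A node $u$ of depth $j$ owns an interval $[a_u,a_u+\lambda_j]$, and the root owns $[0,1]$.

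The node places a pointer at $a_u+\lambda_j/4$ and runs the *stages* $k=k_j+1,\dots,k_{j+1}$. Stage $k$ has $2^k$ rounds, each presenting the current position of the pointer. After a label $1$ in stage $k$, the pointer moves right by $\varepsilon2^{-k}$. If its final position is $b_u$, the children of $u$ own $[b_u,b_u+\lambda_{j+1}]$ and $[b_u+\lambda_{j+1},b_u+2\lambda_{j+1}]$.

The tree takes at most $2^{J+k_J}\le2^D\le n$ rounds. The remaining rounds are padding, and present the point $0$.

Split the stages of each node into *epochs* of $m$ consecutive stages. The number of epochs is
$$E=\sum_{j<J}2^j\cdot\frac{D2^{-j-1}}m=\frac{mD}2.$$
Call $y$ *admissible* if it has exactly one $1$ in each epoch and none in the padding. We use only admissible sequences. For these, each pointer moves by less than $\varepsilon\lambda_j\le\lambda_j/4$ in total. Since also $\lambda_{j+1}\le\lambda_j/4$, the children's intervals lie inside their parent's. Let $x(y)$ denote the resulting design.

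**Claim 5.3.** $\sum_{y\text{ admissible}}\sup_hP_h(y\mid x(y))\ge2^E$.

**Proof:** Suppose that node $u$ receives a $1$ at position $c$ in stage $k$. Put $\eta=\varepsilon2^{-k}$, so that $(c-\eta,c+\eta)\subseteq(a_u,b_u)$. No other node presents a point of $(a_u,b_u)$, and neither does the padding. The other positions of $u$ are at least $\eta$ away from $c$, because its steps decrease.

Let $h$ be the maximum of the tents $\phi_{c,\eta}$ over all epochs. Then $h(c)=\eta$ at each such $c$, and $h=0$ at all other design points, whose labels are all $0$. The point $c$ is presented fewer than $2^{k+1}$ times, exactly once with label $1$. It contributes to the likelihood at least
$$\eta(1-\eta)^{2^{k+1}}\ge\eta(1-2\varepsilon)\ge\eta/2.$$
Summing this bound over the possible rounds of the $1$ in an epoch gives $\sum_k2^k\cdot\varepsilon2^{-k}/2=m\varepsilon/2=2$. Multiplying over the epochs proves the claim. ∎

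**Claim 5.4.** *For admissible $y$, we have $V(x(y))=O(\ln n)$.*

**Proof:** Removing the padding lowers $V$ by at most $\ln(n+1)$. We move the other points in two steps.

First move the points of each node $u$ to $b_u$. A step in stage $k$ is preceded by fewer than $2^{k+1}$ points of $u$, so the total displacement is at most $2\varepsilon E=4D$.

Then move them to $b_{u'}$, for a leaf $u'$ descending from $u$. For a node of depth $j$ this costs at most $2^{k_{j+1}+1}\cdot2\lambda_{j+1}=4$, for a total of at most $4\cdot2^J\le4D$.

Call the result $x'$. By Lemma 3.2 and Theorem 6.1, whose proof does not use this section, it remains to show that $\Phi(x')+\Pi(x')=O(D)$.

The design $x'$ occupies the $2^{J-1}$ final positions of the leaves. A point repeated $a$ times has radius at most $1/a$, so $\Phi(x')\le2^{J-1}\le D$. All radii are at least $2^{-D}$, by Lemma 3.1(a).

Consider a member $i$ of a packing of $x'$. Let $j$ be the least depth with $\lambda_j<s_i$, or $j=J-1$ if there is none. Then $j\ge1$ and $s_i\le\lambda_{j-1}$, so
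$$\log_2(s_i/r_i)\le D-k_{j-1}=2D\cdot2^{-j}.$$
The open ball of radius $s_i$ about $x_i'$ contains the positions of all leaves under a node of depth $j$, which form a fraction $2^{-j}$ of the leaves. The balls are disjoint, so these fractions sum to at most $1$. Hence $\Pi(x')\le2D$. ∎

**Proof of Theorem 5.2:** The point $x_t(y)$ depends only on $y_1,\dots,y_{t-1}$. So the probabilities that $p$ assigns to the admissible $y$, each on its own design $x(y)$, sum to at most $1$. By Claim 5.3, some admissible $y$ has regret at least $E\ln2=\Omega(\ln n\sqrt{\ln\ln n})$. Claim 5.4 bounds $V(x(y))$. ∎

## 6 Upper bound

We first complete the offline formula, and then adapt the argument to Algorithm 1.

**Theorem 6.1.** *In every metric space, every design satisfies $V(x)=O(\Phi+\Pi)$.*

We replace a hypothesis by one grid value for each path. Let $T_\pi$ be the union of the cells of $\pi$. For $t\in T_\pi$, write $\pi(t)=\pi$ and $e_t=\rho(x_t,z_\pi)$. Let $k_\pi$ be the level of the leaf of $\pi$, and let $\pi^-$ be the path containing the parent of its top cell. Then
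$$\nu(w)=\prod_\pi\kappa_{k_\pi}(w_\pi\mid w_{\pi^-})$$
is a probability distribution on $\prod_\pi\mathcal G_{k_\pi}$. Here $w_{\pi^-}$ stands for $0$ when $\pi$ contains the root.

### 6.1 Rounding to the grid

**Lemma 6.1.** *Let $G(w)=\prod_{t\in T}(q_t(w)+e_t)$ with all $e_t\ge0$. For every $w_0\in[0,1]$ and $k\ge0$ there is $w\in\mathcal G_k$ such that*
$$|\psi(w)-\psi(w_0)|\le2^{-k/2}\qquad\text{and}\qquad G(w_0)\le e^{8|T|2^{-k}}G(w).$$

The proof is in Appendix A.2.

### 6.2 Description length of a Lipschitz function

**Lemma 6.2.** *Let $h\in\mathcal H_1$, and let $w_\pi\in\mathcal G_{k_\pi}$ satisfy $|\psi(w_\pi)-\psi(h(z_\pi))|\le\sqrt{\sigma_\pi}$ for every $\pi$. Then $-\ln\nu(w)=O(\Phi+\Pi)$.*

**Proof:** Put $v_\pi=\min\{h(z_\pi),1-h(z_\pi)\}$ and $\delta_\pi=\sqrt{v_\pi\sigma_\pi}$. We bound the minimum in (2) in two ways.

First, $\psi(w_\pi)$ is within $\sqrt{\sigma_\pi}+\sqrt{v_\pi}$ of $\psi(0)$ or $\psi(1)$. In particular, a path with $v_\pi=0$ costs $O(1)$, and we assume $v_\pi>0$ from now on.

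Second, the definition of $\psi$ gives $|\psi(a)-\psi(a')|\le|a-a'|/\sqrt{\min\{a,1-a\}}$. If $\pi$ does not contain the root, then $\rho(z_\pi,z_{\pi^-})\le72\tau_\pi$ by (F4), and $\sigma_{\pi^-}\le\sigma_\pi$ by the choice of the paths. Therefore
$$|\psi(w_\pi)-\psi(w_{\pi^-})|\le2\sqrt{\sigma_\pi}+72\tau_\pi/\sqrt{v_\pi}.$$
The path of the root has $\tau_\pi=1\ge v_\pi$. So for every path,
$$-\ln\kappa_{k_\pi}(w_\pi\mid w_{\pi^-})\le O(1)+2\ln_+\frac{\min\{v_\pi,\tau_\pi\}}{\delta_\pi}.$$

Call $\pi$ *active* if $\min\{v_\pi,\Delta_\pi\}\ge4\delta_\pi$. Using (3), Lemma 4.1(b) and the identity $v_\pi/\delta_\pi=\delta_\pi/\sigma_\pi$, we get
$$-\ln\nu(w)\le O(\Phi)+2\sum_{\pi\text{ active}}\ln\frac{\delta_\pi}{4\sigma_\pi}.$$
For an active path, the radius of $z_\pi$ is at most $4\sigma_\pi\le\delta_\pi\le1$, and $\Delta_\pi>\sigma_\pi$. It now suffices to show that the active $z_\pi$, with the numbers $\delta_\pi$, form a packing.

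Name two active paths as in Lemma 4.2, so that $\rho(z_\pi,z_{\pi'})>16\delta_{\pi'}$. Suppose that $\rho(z_\pi,z_{\pi'})<\delta_\pi+\delta_{\pi'}$. Then $\delta_\pi>15\delta_{\pi'}$, and hence $\rho(z_\pi,z_{\pi'})<2\delta_\pi\le v_\pi/2$. Since $h$ is $1$-Lipschitz, $v_{\pi'}\ge v_\pi/2$. Together with $\sigma_{\pi'}\ge\sigma_\pi$, this gives $\delta_{\pi'}\ge\delta_\pi/\sqrt2$, a contradiction. ∎

**Proof of Theorem 6.1:** Fix $h$ and $y$. For $t\in T_\pi$ we have $q_t(h(x_t))\le q_t(h(z_\pi))+e_t$. Apply Lemma 6.1 on each path, with $w_0=h(z_\pi)$ and $k=k_\pi$. The scales halve along a path, so Lemma 4.1 gives
$$\sum_\pi\sigma_\pi|T_\pi|=\sum_b\frac{\sigma_{\pi(b)}}{s_b}\,s_b|b|\le36K+\sum_b(s_b|b|-18)_+=O(\Phi).$$
By Lemma 6.2, the resulting $w$, which depends on $h$ and $y$, satisfies
$$P_h(y\mid x)\le e^{O(\Phi+\Pi)}\,\nu(w)\prod_t\big(q_t(w_{\pi(t)})+e_t\big).\tag{4}$$
Summing the right-hand side over all $w$ and $y$ gives $e^V\le e^{O(\Phi+\Pi)}\prod_t(1+2e_t)$. Finally, $\sum_te_t=O(\Phi)$ by Lemma 4.1(d). ∎

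### 6.3 Regret of the online forecaster

The truncation levels $e_t$ in (4) depend on future points. Algorithm 1 uses $g_t$ instead, and its marks pay for the difference.

**Proof of Theorem 4.1:** For a non-root cell $b$, define $\beta_b$ so that $20s_b\beta_b$ is the average distance from $W_b$ to $z_{\pi(b)}$. For the root, put $\beta_b=0$. By (F4), $\beta_b\in[0,1]$. For $t\in b$ with $t>1$ we have $|e_t-g_t|\le20s_b\beta_b$, and also $e_1\le g_1=1$.

Since $|W_b|=1/(2s_b)$ for non-root cells, Lemma 4.1(c,d) gives
$$\sum_b\beta_b=O(\Phi),\qquad\sum_tg_t\le1+\sum_te_t+20\sum_b\big(18\beta_b+(s_b|b|-18)_+\big)=O(\Phi).\tag{5}$$

Fix $h$ and $y$, take $w$ from (4), and condition on $\alpha$. The process can draw $w_\pi$ from $\kappa_{k_\pi}$ at the top of each path $\pi$, and copy it down that path. So the event that $w_b=w_{\pi(b)}$ for all $b$ has probability at least
$$\alpha^{2K}(1-\alpha)^{2B}\nu(w).\tag{6}$$

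Given this event, the labels of different cells are independent. For a cell $b$, put
$$G_b(\lambda)=\prod_{t\in b}\big(q_t(w_b)+g_t+20s_b\lambda\big).$$
This polynomial has nonnegative coefficients, so it is convex on $[0,1]$, and
$$\prod_{t\in b}(q_t(w_b)+e_t)\le G_b(\beta_b)\le G_b(0)+\beta_bG_b(1).\tag{7}$$
Averaging over the mark, the process generates the labels of $b$ with probability at least
$$e^{-2\sum_{t\in b}g_t}\Big[(1-\alpha)G_b(0)+\alpha e^{-40s_b|b|}G_b(1)\Big].\tag{8}$$
The right-hand side of (7) is at most $A_b$ times the bracket in (8), where
$$A_b=\max\Big\{\frac1{1-\alpha},\ \frac{\beta_be^{40s_b|b|}}{\alpha}\Big\}.$$
Using $\alpha\le\frac12$ and $\ln a\le a$,
$$\ln A_b\le2\alpha+40(s_b|b|-18)_++e^{720}\beta_b/\alpha.$$

Combine (4)–(8) with Lemma 4.1 and the prior weight of $\alpha$. For every $\alpha\in\{\frac12,\frac14,\dots\}$, the regret is
$$O\big(\Pi+\Phi/\alpha+\alpha B\big).$$
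Taking the largest such $\alpha$ not exceeding $\sqrt{\Phi/B}$ yields
$$\mathrm{Reg}(p,x)=O\big(\Phi+\Pi+\sqrt{\Phi B}\big),\tag{9}$$
and Lemma 4.3 completes the proof. ∎

### 6.4 Worst-case rates

Adapting to the design costs only a constant factor in the worst case. Let $\mathcal N(s)$ be the least number of balls of radius $s$ covering the design.

**Corollary 6.1.** *For every integer $k_0\ge0$, Algorithm 1 has regret*
$$O\Big(n2^{-k_0}+\sum_{k=0}^{k_0}\mathcal N(2^{-k-1})\Big).$$
*In particular, if the original space has diameter $1$ and doubling dimension $d\ge1$, and $L\ge1$, then the regret is $O\big((Ln)^{d/(d+1)}\big)$.*

The proof is in Appendix A.3. The rate in $n$ is the optimal one of Bilodeau et al. (2020).

The designs of Theorem 5.2 arrive in a carefully chosen order. We do not know whether the price becomes constant when the points arrive in random order.

## A Deferred proofs

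### A.1 Proof of Lemma 4.1

The root contributes at most $1\le\Phi$ to each quantity, so we consider only the other cells.

**Facilities.** Scan the indices in order of nondecreasing radius, and keep $i$ if it is farther than $2r_i$ from every index already kept. The kept set $F$, with $s_i=r_i$, is a packing, so $|F|\le\Phi$ by Lemma 3.1(c). Every index $i$ has some $f(i)\in F$ within $2r_i$.

**Clusters.** Fix a minimum spanning tree of $F$. For each scale $s=2^{-k}$, delete its edges longer than $64s$, and call the components the *clusters* of scale $s$. By minimality of the tree, two elements of $F$ within $64s$ of each other lie in the same cluster.

Let $\lambda(Q)$ be the total edge length of a cluster $Q$, divided by its scale. An edge of length $l$ contributes $l2^k$ only when this is at most $64$. Summing over the clusters of all scales gives
$$\sum_Q\lambda(Q)\le128|F|\le128\Phi.\tag{10}$$
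A closed walk using every edge of $Q$ twice visits all its points and has length $2s\lambda(Q)$. Hence
$$\text{a subset of }Q\text{ with mutual distances at least }\gamma s\text{ has at most }1+2\lambda(Q)/\gamma\text{ points.}\tag{11}$$

Assign a cell of scale $s$ with leader $t$ to the cluster of scale $s$ containing $f(t)$. If an index $i$ is within $40s$ of $t$ and $r_i\le8s$, then $f(i)$ is within $16s+40s+8s=64s$ of $f(t)$, and so lies in the same cluster. By (F2) and (F4), this applies to the members of the cell, to its witnesses, and to the point $z_\pi$ of its path. It also shows that a crowded cell shares its cluster with another cell.

An index $t\in b\cup W_b$ is *deep for $b$* if $r_t<s_b/8$. A cell is *deep* if one of its witnesses is deep for it, and *shallow* otherwise. The witnesses of a shallow cell have radii summing to at least $1/16$. By (F3), there are at most $16\Phi$ shallow cells.

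**(a)** Choose a deep witness $j$ for each deep cell assigned to $Q$. By (F3), the corresponding points $f(j)$ are more than $4s-s/2\ge s$ apart. By (11), $Q$ has at most $1+2\lambda(Q)$ deep cells.

If $Q$ has $a\ge2$ cells, of which $a'$ are shallow, then $a\le2(a-1)\le2a'+4\lambda(Q)$. Sum over $Q$ and use (10).

**(b)** It suffices to show that a deep leaf $b$ is crowded. Let its scale be $s=2^{-k}$, and let $j$ be a deep witness. By Lemma 3.1(a), more than $2^{k+3}$ indices lie within $s/8$ of $j$. By (F1), fewer than $2^{k+2}$ of them have level at most $k+1$.

Take one of higher level. By (F2), an index of level $k+1$ lies within $s/2$ of it. The parent of that index's cell has level $k$, and differs from $b$ because $b$ is a leaf. Its leader is within
$$2s+s/8+s/2+4s+9s<40s$$
of the leader of $b$, as required.

**(c) and (d)** Each index is a member of one cell and a witness of at most one. For $t\in b\cup W_b$, (F4) gives $\rho(x_t,z_{\pi(b)})\le26s_b$. If $t$ is not deep for $b$, then $s_b\le8r_t$. Such pairs $(t,b)$ therefore contribute $O(\Phi)$ to both sums.

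Fix a cluster $Q$ of scale $s=2^{-k}$, and consider the deep members and witnesses of its cells. These indices are distinct, and each is within $s/4$ of $Q$. A maximal $s/4$-separated subset of $Q$ has at most $1+8\lambda(Q)$ points, by (11). The indices thus split into that many groups of diameter at most $s$. They have level $k$ or $k-1$, so by (F1) each group has at most $2/s$ elements. Their total number is at most
$$18\max\{1,\lambda(Q)\}/s.\tag{12}$$

If $\lambda(Q)>1$, these indices contribute $O(\lambda(Q))$ to both sums, and (10) applies.

Suppose that $\lambda(Q)\le1$. The deep members of a cell $b$ assigned to $Q$ then contribute at most $18$ to $s_b|b|$, which completes (c). For (d), put $\pi=\pi(b)$, and travel from a deep index $t$ to $z_\pi$ through $f(t)$ and $f(z_\pi)$:
$$\rho(x_t,z_\pi)\le2r_t+s\lambda(Q)+8\sigma_\pi.$$
The first terms total at most $4\Phi$. By (12), the second terms total at most $18\lambda(Q)$ per cluster. The third total at most $144\sigma_\pi/s_b$ per cell, and so at most $288$ per path. Now (10) and part (b) complete the proof. ∎

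### A.2 Proof of Lemma 6.1

By symmetry, assume $w_0\le\frac12$. Let $a<b\le\frac12$ be consecutive points of $\mathcal G_k$ with $w_0\in[a,b]$. Both satisfy the condition on $\psi$. If $G$ attains its maximum over $[a,b]$ at an endpoint, take that endpoint.

Otherwise the maximum is at an interior point $w^*$, where
$$S:=\sum_{t\in T:\,y_t=1}\frac1{w^*+e_t}=\sum_{t\in T:\,y_t=0}\frac1{1-w^*+e_t}.$$
Writing $S=w^*S+(1-w^*)S$, and using one expression for each part, gives $S\le|T|$. For $e\ge0$,
$$\frac{w^*+e}{b+e}\ge\frac{w^*}b,\qquad\frac{1-w^*+e}{1-b+e}\le\frac{1-w^*}{1-b}.$$
It follows that
$$(\ln G)'(b)\ge S\Big(\frac{w^*}b-\frac{1-w^*}{1-b}\Big)=-\frac{S(b-w^*)}{b(1-b)}.$$
Since $\ln G$ is concave,
$$\ln\frac{G(w^*)}{G(b)}\le\frac{|T|(b-a)^2}{b(1-b)}\le8|T|\big(\sqrt b-\sqrt a\big)^2\le8|T|2^{-k}.$$
Take $w=b$. ∎

### A.3 Proof of Corollary 6.1

Put $\varepsilon=2^{-k_0}$ and $U=n\varepsilon+\sum_{k=0}^{k_0}\mathcal N(2^{-k-1})$. By (9), it suffices to show that $\Phi$, $B$ and $\Pi$ are $O(U)$.

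Let $k(t)$ be the level of $t$. By (F1), at most $2^k\mathcal N(2^{-k-1})$ indices have level $k$, so $\sum_t2^{-k(t)}\le U$. Then $\Phi\le4U$ by (F2). The witness set of each non-root cell contributes $1$ to this sum, so $B\le1+U$ by (F3).

For a member of a packing,
$$\log_2(s_i/r_i)\le\varepsilon/r_i+\#\{0\le k\le k_0:2^{-k}<s_i\}.$$
Lemma 3.1(a) gives $\sum_{i\in I}1/r_i\le n$, and at most $\mathcal N(2^{-k-1})$ members have $s_i>2^{-k}$. Hence $\Pi\le U$.

In the doubling case, $\mathcal N(s)\le(2L/s)^d$ in the rescaled metric, so $U\le n\varepsilon+2(4L/\varepsilon)^d$. Let $\varepsilon_0=(L^d/n)^{1/(d+1)}$, so that $n\varepsilon_0=(L/\varepsilon_0)^d=(Ln)^{d/(d+1)}$. If $\varepsilon_0\le\frac14$, take the dyadic $\varepsilon\in[4\varepsilon_0,8\varepsilon_0)$. Otherwise take $\varepsilon=1$ and use $\mathcal N\le n$. In both cases $U=O(n\varepsilon_0)$. ∎
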